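# Existence of Minimum Points of the Regularized Expected Error over Kernel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence of minimum points of the regularized expected error over networks with $n\ge2$ radial kernel units is studied. Sets of such networks fail to be closed as soon as the kernel is of class $C^2$. Nevertheless, when the centers are free, a minimum point exists for every probability measure if and only if the kernel is not of class $C^4$. When the centers are confined to a convex body of dimension at least two, the same holds with $C^{2,1}$ in place of $C^4$. Beyond these thresholds, the output weights of $\varepsilon$-near minimum points diverge for open sets of regression functions, and the rates of divergence are determined. For the Gaussian kernel, they reach $\varepsilon^{-(n-1)}$. The results are applied to the regularized empirical error.

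*Key words:* expected error; kernel methods; model complexity; well-posedness; weight decay

*MSC2020 subject classification:* Primary: 41A50, 68Q32; secondary: 46E22, 49K40, 90C26

## 1. Introduction.

A stabilizer is added to an error functional to make its minimization well posed. When the stabilizer is the squared norm of a *reproducing kernel Hilbert space* (*RKHS*), the regularized expected error has exactly one minimum point in that space (Cucker and Smale [6]). Its representation may require infinitely many kernel units. So, in practice, one fixes a number $n$ of units and adjusts their centers and output weights. Problems of this form arise in the Nyström method (Wild et al. [18]) and in weighted quantization (Belhadji et al. [3]).

Kůrková and Sanguineti [13] estimated the loss caused by this restriction. As the sets of networks with $n$ units are not convex, they stated their bounds for infima and $\varepsilon$-near minimum points. They also observed that *weight decay* controls the kernel norm. This suggests two questions. For which kernels are their infima minima? Does the kernel norm, in turn, keep the weights of near minimum points bounded?

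Without a stabilizer, existence has long been studied. Colliding centers produce derivatives of the unit, which usually destroys closedness (Hobby and Rice [11], de Boor [7], Braess [4]). For neural networks, see Girosi and Poggio [10] and Petersen et al. [15]. Heaviside units are an exception (Kainen et al. [12]). Nonexistence for sets of data of positive measure was proved by de Silva and Lim [9] for tensors and by Lim et al. [14] for certain networks.

The closest results concern splines and rectified linear units. Chui et al. [5] proved that best $L^2$ approximations of a continuous function by univariate free-knot splines are continuous, and that a smooth function may have no best approximation of class $C^2$. Dereich et al. [8] proved existence for shallow residual ReLU networks under regularity assumptions on the data distribution. Both works minimize over an enlarged set and then exclude the added elements, and we follow this plan in §3. We know of no earlier characterization of the kernels for which the regularized problem is solvable.

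In this paper, we give such a characterization for radial kernels that are positive definite in all dimensions. It differs from the characterization of closedness. Separating two collided centers lowers the stabilizer, and for kernels of limited smoothness this gain exceeds any possible increase of the error. Thus minimum points exist for all data, including finite samples, over sets that are not closed. For smoother kernels, no value of the regularization parameter prevents collisions.

In §2, notation is introduced and weak limits of networks are described. Existence is proved in §3. In §4, rates of divergence of weights are derived and the characterization is stated. Section 5 treats the empirical error and generic probability measures, and §6 is a short discussion. The appendices contain properties of radial kernels and two technical proofs.

## 2. Limits of kernel models.

Let $X\subset\mathbb R^d$ be a *convex body*, i.e., a compact convex set with nonempty interior. Let $\rho$ be a probability measure on $X\times\mathbb R$ with $\int y^2d\rho<\infty$, marginal $\rho_X$, and regression function $f_\rho$. We call $\rho_X$ *nondegenerate* if its support is $X$.

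By a *radial kernel* we mean $K(u,v)=k(u-v)$, where

$$k(x)=\int_{(0,\infty)}e^{-s|x|^2}\,d\beta(s)$$

and $\beta$ is a nonzero finite positive measure. These are the nonzero continuous radial functions that vanish at infinity and are positive definite in every dimension (Schoenberg [16]). They include the Gaussian, inverse multiquadric, and Matérn kernels. We write $K_u=K(u,\cdot)$ and denote by $(\mathscr H_K,\|\cdot\|_K)$ the RKHS on $\mathbb R^d$. The class $C^{2,1}$ consists of functions with Lipschitz second derivatives.

We consider two sets $Z$ of admissible centers and attach an exponent $\kappa$ to each:

$$Z=X,\ \ \kappa=1\quad(\textit{confined centers}),\qquad Z=\mathbb R^d,\ \ \kappa=2\quad(\textit{free centers}).$$

The first is the setting of [13]. For $\gamma>0$, the *regularized expected error*

$$\mathscr E(f)=\mathscr E_{\rho,\gamma,K}(f)=\int(f(x)-y)^2d\rho+\gamma\|f\|_K^2$$

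is minimized over the set of *networks*

$$\operatorname{span}_nG_K(Z)=\Big\{\sum_{i=1}^nw_iK_{u_i}\ \Big|\ w_i\in\mathbb R,\ u_i\in Z\Big\}.$$

The minimum point of $\mathscr E$ over $\mathscr H_K$ is denoted by $f_\gamma$. A network is an *$\varepsilon$-near minimum point* if its value exceeds the infimum over $\operatorname{span}_nG_K(Z)$ by less than $\varepsilon$. We measure the weights needed for accuracy $\varepsilon$ by

$$W(\varepsilon)=\inf\Big\{\sum_{i=1}^n|w_i|\ \Big|\ \sum_{i=1}^nw_iK_{u_i}\text{ is an $\varepsilon$-near minimum point}\Big\}.$$

If a minimum point exists, then $W$ is bounded. Throughout, $c$ and $C$ denote positive constants, and $\asymp$ denotes two-sided bounds up to such constants.

Let $R_\rho(g)=\gamma^{-1}\int(y-g(x))K_x\,d\rho-g$. Expanding the squares gives

$$\begin{aligned}\mathscr E(f)-\mathscr E(g)&=-2\gamma\big\langle R_\rho\big(\tfrac{f+g}2\big),f-g\big\rangle_K\\&\ge\gamma\|f-g\|_K^2-2\gamma\langle R_\rho(g),f-g\rangle_K.\end{aligned}\tag{1}$$

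A *point functional* is a finite sum

$$T(F)=\sum_z(P_z(\nabla)F)(z),\tag{2}$$

where the $P_z$ are real polynomials. Its *order* is their largest degree. We put $(KT)(u)=T(K_u)$, so networks correspond to order zero. If $T$ has order $j$ and $k\in C^{2j}$, then $KT\in\mathscr H_K$ and $\langle F,KT\rangle_K=T(F)$ (see Appendix A).

The next proposition adapts the classical description of limits of exponential sums (see Braess [4]) to our setting.

**Proposition 2.1.** *Let $K$ be a radial kernel and let $f_l=\sum_{i=1}^nw_{l,i}K_{u_{l,i}}$ converge weakly to $f$ in $\mathscr H_K$. Suppose that each of the $n$ sequences of centers converges or tends to infinity, and let $n_z$ of them converge to $z$. Then*

(i) *$f=KT$, where $T$ has the form (2) with $\deg P_z<n_z$;*

(ii) *if $T$ has order $j$, then $k\in C^{2j}$.*

**Proof.** We use the isometry $U:\mathscr H_K\to L^2(\hat k\,d\xi)$, $UK_u=e^{\mathrm iu\cdot\xi}$, from Appendix A. As $\hat k$ is bounded away from zero on compact sets, $Uf_l\to Uf$ as distributions. Moreover, $P(-\mathrm i\nabla)Uf_l=0$ for every polynomial $P$ vanishing at the centers of $f_l$.

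Let $I_z$ be the ideal of polynomials vanishing at $z$. If $u_{l,i}\to z$, then every affine function in $I_z$ is a limit of affine functions vanishing at $u_{l,i}$. If $|u_{l,i}|\to\infty$, the same is true of the constant $1=\lim(1-x\cdot u_{l,i}/|u_{l,i}|^2)$. Taking products, we get $P(-\mathrm i\nabla)Uf=0$ for all $P\in\prod_zI_z^{n_z}$. By the Chinese Remainder Theorem, $Uf$ is a sum of distributions annihilated by the individual ideals $I_z^{n_z}$. Hence

$$Uf(\xi)=\sum_zP_z(\mathrm i\xi)e^{\mathrm iz\cdot\xi},\qquad\deg P_z<n_z.$$

The $P_z$ are real because $Uf(-\xi)=\overline{Uf(\xi)}$.

Let $f\ne0$ and let $j$ be the largest degree. By scaling and the Riemann–Lebesgue Lemma, $L^{-2j-d}\int_{|\xi|<L}|Uf|^2$ has a positive limit as $L\to\infty$. So $\int_B|\xi|^{2j}\le C\int_B(1+|Uf|^2)$ for all balls $B$ centered at $0$. The superlevel sets of $\hat k$ are such balls. Integrating over the levels gives $\int|\xi|^{2j}\hat k<\infty$. By (A1), $k\in C^{2j}$, and then $f=KT$. □

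**Corollary 2.1.** *For $n\ge2$, the set $\operatorname{span}_nG_K(Z)$ is closed in $\mathscr H_K$ if and only if $k\notin C^2$.*

**Proof.** If $k\notin C^2$, then all limits have order zero. If $k\in C^2$, then a first derivative of $K_z$, $z\in\operatorname{int}X$, is a limit of networks with two units. It is not a network, as its image under $U$ is unbounded. □

## 3. Existence of minimum points.

For $k\in C^2$, the gain from separating two collided centers by a distance of order $h$ is measured by

$$\omega(h)=\int s\min(1,sh^2)\,d\beta(s).$$

By (A2), $\omega(h)=O(h)$ exactly when $k\in C^{2,1}$, and $\omega(h)=O(h^2)$ exactly when $k\in C^4$.

**Theorem 3.1.** *Let $d,n$ be positive integers, $X\subset\mathbb R^d$ a convex body, $K$ a radial kernel, and $\gamma>0$. Suppose that either $Z=\mathbb R^d$ and $k\notin C^4$, or $Z=X$ and $k\notin C^{2,1}$. Then, for every $\rho$,*

(i) *$\mathscr E_{\rho,\gamma,K}$ achieves its minimum over $\operatorname{span}_nG_K(Z)$;*

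(ii) *if $f_\gamma\notin\operatorname{span}_{n-1}G_K(Z)$, then every minimizing sequence has a subsequence whose centers and weights converge to those of a minimum point.*

**Proof.** (i) A minimizing sequence is bounded in $\mathscr H_K$, so it has a subsequence as in Proposition 2.1. By weak lower semicontinuity, the value of $\mathscr E$ at its limit $f$ is at most the infimum. Since $k\notin C^4$, the functional representing $f$ has order at most one. We show that its order is zero.

Otherwise, $k\in C^2$ and one of its terms is $S(F)=aF(z)+b\,\partial_vF(z)$, with $|v|=1$, $b\ne0$, and $n_z\ge2$. For small $h>0$, define

$$S_h(F)=a\,\frac{F(z_h+hv)+F(z_h-hv)}2+b\,\frac{F(z_h+hv)-F(z_h-hv)}{2h}.$$

For free centers, we take $z_h=z$. For confined centers, we take $z_h=z+Lh(x_0-z)$, where $X$ contains the ball of radius $1/L$ about $x_0$. Then $z_h\pm hv\in X$ by convexity. In both cases $KS_h\to KS$ in norm. The other terms of order one can be approximated in the same way. Hence $f_h=f-KS+KS_h$ lies in the closure of $\operatorname{span}_nG_K(Z)$, and

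$$\mathscr E(f_h)\ge\mathscr E(f).\tag{3}$$

We first estimate the stabilizer. We have $\|KS\|_K^2=a^2k(0)+2b^2\int s\,d\beta$ and

$$\|KS_h\|_K^2=a^2\,\frac{k(0)+k(2hv)}2+b^2\,\frac{k(0)-k(2hv)}{2h^2}.$$

Therefore

$$\|KS\|_K^2-\|KS_h\|_K^2\ge b^2\int\frac{4sh^2-1+e^{-4sh^2}}{2h^2}\,d\beta\ge c\,\omega(h).$$

The function $f-KS$ is smooth near $z$, so $(S_h-S)(f-KS)=O(h^\kappa)$ by Taylor's formula. Thus

$$\|f_h\|_K^2\le\|f\|_K^2-c\,\omega(h)+Ch^\kappa.\tag{4}$$

Next, we estimate the change of the function. The $j$th derivatives of $e^{-s|x|^2}$ are bounded by $Cs^{j/2}$, so

$$\sup|f_h-f|\le C\int(1+\sqrt s)\min\{1,(\sqrt s\,h)^\kappa\}\,d\beta.$$

For $\kappa=1$, this is $O(h)$ because $\int s\,d\beta<\infty$. For $\kappa=2$, splitting the integral at any $\sigma\ge1$ gives the bound $C_\sigma h^2+C\sigma^{-1/2}\omega(h)$.

The expected error is locally Lipschitz in the supremum norm on $X$. Fixing $\sigma$ large and using (4), we obtain

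$$\mathscr E(f_h)-\mathscr E(f)\le-c\,\omega(h)+Ch^\kappa.$$

By hypothesis, $\omega(h)/h^\kappa$ is unbounded as $h\to0$. This contradicts (3).

(ii) Suppose that the minimum point $f$ obtained above has fewer than $n$ units. Varying the weight of an additional unit shows that $R_\rho(f)$ is orthogonal to all $K_u$, $u\in Z$. As $R_\rho(f)$ belongs to their closed span, it vanishes. Then $f=f_\gamma$ by (1), which was excluded.

So the centers converge to $n$ distinct points, and their Gram matrices converge to an invertible matrix. The values of the networks at their centers converge too. Hence so do the weights. □

The Matérn kernel of order $3/2$ is of class $C^{2,1}$, so Theorem 3.1 covers it only for free centers. On an interval, a separate argument applies.

**Proposition 3.1.** *The conclusions of Theorem 3.1 hold for $d=1$, $Z=X$, and $k(x)=(1+|x|)e^{-|x|}$.*

**Proof.** Let $X=[0,L]$ and let $f$ be as above. Since $k\notin C^4$, the argument for free centers excludes terms of order one at interior points. By symmetry, it remains to exclude a term $aF(0)+bF'(0)$ with $b\ne0$.

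On $[h,\infty)$, the functions $K_h$ and $\partial_hK_h$ form a basis of $\operatorname{span}\{e^{-x},xe^{-x}\}$. So we can move this term to $h$, with coefficients $(a_h,b_h)\to(a,b)$, and obtain a function $f_h$ equal to $f$ on $[h,\infty)$. It satisfies (3).

The difference $u=f-f_h$ is $C^1$ and vanishes on $[h,\infty)$, so it is orthogonal to $f_h$. Its second and third derivatives on $(0,h)$ are bounded uniformly in $h$, and $|u''(h-)|=4|b_h|$. Hence $\sup_X|u|=O(h^2)$. As $\mathscr H_K$ is the Sobolev space $H^2(\mathbb R)$,

$$\|f\|_K^2-\|f_h\|_K^2=\|u\|_K^2\ge c\int_0^h(u'')^2\ge ch.$$

This contradicts (3) for small $h$. □

## 4. Rates of divergence of weights.

We now construct data that force $q$ centers to collide, where $2\le q\le n$. We treat a *smooth case* and a *borderline case*:

- **(S)** $k\in C^{2q-2+\kappa}$;
- **(B)** $d\ge2$, $Z=X$, $q=2$, and $k\in C^{2,1}\setminus C^3$.

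Let $N=q-1+\kappa$ and let $\|\cdot\|_*$ be the norm of $W^{N,\infty}(\mathbb R^d)$. We write $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$.

For free centers, we place the origin in $\operatorname{int}X$. For confined centers, we place it where an inscribed ball touches $\partial X$, and direct the $t$-axis toward the center of that ball. Then $t\ge0$ on $X$.

Let $\psi(x)=e^{-s_1|x|^2}$ be such that $P\psi\in\mathscr H_K$ for all polynomials $P$ (see Appendix A). Fix distinct points $z_1,\dots,z_{n-q}\in\operatorname{int}X\setminus\{0\}$ and nonzero numbers $c_1,\dots,c_{n-q}$. For $0<b\le1$, put

$$S^*(F)=\frac{\partial_t^{q-1}(F/\psi)(0)}{(q-1)!},\qquad g^*=KS^*,\qquad g_0=\sum_jc_jK_{z_j},\qquad g_b=g_0+bg^*.$$

The estimates below are uniform in $b$, which will be needed in §5.

Networks near $g_b$ can be described by divided differences $[t_1,\dots,t_q]$. In one variable, such coordinates for colliding centers are classical (de Boor [7], Batenkov and Yomdin [2]). The next lemma is proved in Appendix B. Norms of polynomials are norms of their coefficient vectors.

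**Lemma 4.1.** *There exist $\delta_0,C>0$ with the following property. If $0<b\le1$, $f\in\operatorname{span}_nG_K(Z)$, and $\delta=\|f-g_b\|_K/b\le\delta_0$, then*

$$f=\sum_{j=1}^{n-q}w_jK_{x_j}+b\,KS,\qquad S(F)=[t_1,\dots,t_q]\big(A\cdot(F/\psi)\circ\Gamma\big).\tag{5}$$

*Here $\Gamma(t)=(t,p(t))$, the polynomials $A$ and $p$ have degrees less than $q$, the $t_i$ are distinct, and the $x_j$ and $\Gamma(t_i)$ are the centers of $f$. Moreover,*

(i) *$|w_j-c_j|+|x_j-z_j|\le Cb\delta$ and $\|p\|\le C\delta$;*

(ii) *$\|A-1\|+\max_i|t_i|\to0$ as $\delta\to0$, uniformly in $b$ and $f$.*

Next, we find a direction that points away from all networks at $g_b$.

**Lemma 4.2.** *Assume* (S) *or* (B)*. There exist $\lambda>0$ and a network $r$ with finitely many centers in $X$, whose Taylor polynomial of degree $N$ at $0$ is $-\lambda t^N$, such that*

$$\langle r,f-g_b\rangle_K\le\frac{\|f-g_b\|_K^2}{4b}\qquad\text{for all }f\in\operatorname{span}_nG_K(Z),\ 0<b\le1.\tag{6}$$

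*In case* (B)*, $\lambda$ can be taken arbitrarily large.*

**Proof.** Let $V=\{0,z_1,\dots,z_{n-q}\}$. We claim that networks with centers in $\operatorname{int}X\setminus V$ realize arbitrary Taylor polynomials of degree $N$ at $0$ and degree one at the $z_j$. Otherwise, $KT=0$ on $\operatorname{int}X\setminus V$ for some nonzero point functional $T$ of order at most $N$ supported in $V$. The function $KT$ is continuous on $\mathbb R^d$ and analytic off $V$.

If $d\ge2$ or $0\in\operatorname{int}X$, then every component of $\mathbb R^d\setminus V$ meets $\operatorname{int}X$. So $KT=0$ everywhere, and $T=0$ because $\hat k>0$.

In the remaining case, $d=1$, $N=q$, $k\in C^{2q-1}$, and $KT=0$ on $(0,\infty)$. The distribution $u\mapsto T((KT)(\cdot+u))$ is even and vanishes for $u>0$, so it is supported at $0$. It involves derivatives of $k$ of order at most $2q$, so it has a continuous primitive. Hence it is zero. Its Fourier transform is a multiple of $|\hat T|^2\hat k$, and again $T=0$. This proves the claim.

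Choose such a network $r$ with Taylor polynomial $-t^N$ at $0$ and with $r(z_j)=0$, $\nabla r(z_j)=0$. Then $\langle r,g_b\rangle_K=0$. It suffices to show that $\langle r,f-g_b\rangle_K\le Cb\delta^2$, since $r$ can then be rescaled. For $\delta$ bounded away from zero, this follows from the Cauchy–Schwarz inequality.

For small $\delta$, we use (5) and put $\theta=\max|t_i|$. By Lemma 4.1(i), $\sum_jw_jr(x_j)=O(b^2\delta^2)$. The function $r/\psi+t^N$ is smooth near $0$, and its derivatives of order less than $q$ are $O(|x|^{\kappa+1})$. By (A3),

$$S(r)=-A(0)\,[t_1,\dots,t_q]t^N+O\big((\theta+\delta)^{\kappa+1}\big).$$

For $\kappa=2$, the divided difference equals $\frac12(\sum t_i)^2+\frac12\sum t_i^2\ge\theta^2/2$. For $\kappa=1$, it equals $\sum t_i\ge\theta$, as all $t_i\ge0$. In both cases, $S(r)\le C\delta^2$ for small $\delta$. The last assertion of the lemma is proved in Appendix C. □

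**Proposition 4.1.** *Assume* (S) *or* (B)*, and let $\gamma>0$. There exist $\eta,M>0$ and networks $r,e$ with finitely many centers in $X$ such that, for all $0<b\le1$ and all $\rho$,*

(i) *$W(\varepsilon)\asymp\varepsilon^{-(q-1)/\kappa}$ as $\varepsilon\to0$, provided that*

$$\|R_\rho(g_b)-br\|_K<b\eta\quad\text{and}\quad\|R_\rho(g_b)-br\|_*<bM;\tag{7}$$

(ii) *(7) holds whenever $\gamma^{-1}\int(y-g_b(x))K_x\,d\rho=g_0+be$.*

**Proof.** We take $r$ from Lemma 4.2, then choose $\eta$ small, and finally choose $e$.

(ii) Let $g_h^*=KS$, where $S$ is as in (5) with $A=1$, $p=0$, and $t_i=(i-1)h$. For small $h$, its centers lie in $X$. By (A3), $g_h^*\to g^*$ in $\mathscr H_K$. In case (S), the convergence also holds in $\|\cdot\|_*$, and we take $M=\eta$. In case (B), $\|g_h^*-g^*\|_*$ is bounded, and we take for $M$ a strict upper bound, independent of $r$. Put $e=r+g_h^*$ with $h$ small. Under the assumption in (ii), $R_\rho(g_b)-br=b(g_h^*-g^*)$, so (7) holds.

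(i) The infimum is at most $\mathscr E(g_b)$, because $g_0+bg_h^*\to g_b$. By (1), (6), and (7), every $f\in\operatorname{span}_nG_K(Z)$ satisfies

$$\mathscr E(f)-\mathscr E(g_b)\ge\gamma b^2(\delta^2/2-2\eta\delta).$$

So, for small $\varepsilon$, every $\varepsilon$-near minimum point $f$ has $\delta\le5\eta$ and is of the form (5).

Let $t^\circ$ be the mean of the $t_i$ if $\kappa=2$, and their minimum if $\kappa=1$. Define $f^\circ$ by replacing all $t_i$ in (5) with $t^\circ$. Define $f^\circ_h$ by replacing them with $q$ equidistant points of spacing $h$, whose mean or minimum, respectively, is $t^\circ$.

For small $h$, the centers of $f_h^\circ$ lie in $Z$. Indeed, in the confined case, $\Gamma(t^\circ)\in X$ is near $0$ and the chords of $\Gamma$ are nearly parallel to the $t$-axis. Extended forward, they meet the inscribed ball near its center. Since $f_h^\circ\to f^\circ$, the value $\mathscr E(f^\circ)$ is at least the infimum.

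Put $F=R_\rho((f+f^\circ)/2)/b$ and $G=A\cdot(F/\psi)\circ\Gamma$. By (1),

$$\mathscr E(f)-\mathscr E(f^\circ)=-2\gamma b^2\big([t_1,\dots,t_q]G-[t^\circ,\dots,t^\circ]G\big).\tag{8}$$

We claim that $-C\le G^{(N)}\le-c$ almost everywhere between the $t_i$. By (A3), the derivatives of $KS$ up to order $N$ are averages of expressions involving derivatives of $k$ up to order $2q-2+\kappa$.

In case (S), these derivatives are bounded and uniformly continuous. So Lemma 4.1 gives $\|f-g_b\|_*+\|f^\circ-g_b\|_*=b\,o(1)$ as $\eta\to0$. The map $R_\rho$ is Lipschitz in $\|\cdot\|_*$, uniformly in $\rho$. Hence $\|F-r\|_*=o(1)$ and $G^{(N)}=-\lambda N!+o(1)$.

In case (B), the third derivatives of $k$ are only bounded. The same argument gives $\|F-r\|_*\le C$ and $|G''+2\lambda|\le C'+o(1)$, with $C'$ independent of $r$. We choose $\lambda>C'$. This proves the claim.

Let $\Delta=\max t_i-\min t_i$. We apply (A3) to (8), using the mean of $\tau$ when $\kappa=1$ and its variance when $\kappa=2$. This gives

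$$cb^2\Delta^\kappa\le\mathscr E(f)-\mathscr E(f^\circ)\le Cb^2\Delta^\kappa.\tag{9}$$

Now fix $b$. By (9), $\Delta\le C\varepsilon^{1/\kappa}$. The weight of $f$ at $\Gamma(t_i)$ is

$$\frac{b\,A(t_i)}{\psi(\Gamma(t_i))\prod_{l\ne i}(t_i-t_l)}.$$

Its modulus is at least $c\Delta^{1-q}$, which proves the lower bound on $W(\varepsilon)$.

For the upper bound, take an $\varepsilon/2$-near minimum point $f$. The estimate (9) also applies to the pair $f_h^\circ,f^\circ$. So, for $h=c\,\varepsilon^{1/\kappa}$, the network $f_h^\circ$ is an $\varepsilon$-near minimum point, and its weights are $O(h^{1-q})$. □

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ be a convex body, $2\le q\le n$, $K$ a radial kernel satisfying* (S) *or* (B)*, and $\gamma>0$. Then, for every nondegenerate $\rho_X$, there is a nonempty open set of regression functions in $L^2(\rho_X)$ for which*

(i) *$\mathscr E_{\rho,\gamma,K}$ has no minimum point over $\operatorname{span}_nG_K(Z)$;*

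(ii) *$W(\varepsilon)\asymp\varepsilon^{-(q-1)/\kappa}$ as $\varepsilon\to0$.*

**Proof.** Take $b=1$ and write $L_K\varphi=\int\varphi(x)K_x\,d\rho_X$. Then $R_\rho(g_1)=\gamma^{-1}L_K(f_\rho-g_1)-g_1$. The map $x\mapsto K_x$ is continuous in both norms in (7). So (7) defines an open set of functions $f_\rho\in L^2(\rho_X)$.

Replace each unit of $g_0+e$ with the $\rho_X$-average of $K_x$ over a small ball about its center. This gives a bounded $\varphi$ with $L_K\varphi$ arbitrarily close to $g_0+e$ in both norms. Then $f_\rho=g_1+\gamma\varphi$ satisfies (7). Statement (ii) follows from Proposition 4.1, and it implies (i). □

For the Gaussian kernel, we can take $q=n$. The weights then grow as $\varepsilon^{-(n-1)}$ for confined centers and as $\varepsilon^{-(n-1)/2}$ for free centers.

For $d=1$ and $k\in C^\infty$, these are the largest possible exponents. Indeed, by Proposition 2.1, each term of a weak limit of a minimizing sequence has the form $F\mapsto[z,\dots,z](AF)$, with $n_z$ nodes and a polynomial $A$. Spreading the nodes with spacing $h$ changes $\mathscr E$ by $O(h^\kappa)$ and gives weights $O(h^{1-n})$.

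Combining Theorem 3.1 with Theorem 4.1 for $q=2$, we obtain the characterization.

**Theorem 4.2.** *Let $X\subset\mathbb R^d$ be a convex body, $K$ a radial kernel, $n\ge2$, and $\gamma>0$. Then*

(i) *$\mathscr E_{\rho,\gamma,K}$ achieves its minimum over $\operatorname{span}_nG_K(\mathbb R^d)$ for every $\rho$ if and only if $k\notin C^4$;*

(ii) *for $d\ge2$, it achieves its minimum over $\operatorname{span}_nG_K(X)$ for every $\rho$ if and only if $k\notin C^{2,1}$;*

(iii) *for $d=1$, the equivalence in* (ii) *holds for all kernels outside $C^{2,1}\setminus C^3$.*

The characterization does not depend on $n$ or $\gamma$. It remains valid when $\rho$ ranges only over measures with bounded outputs and a prescribed nondegenerate marginal.

## 5. Minimization of the regularized empirical error.

A sample $z=\{(x_i,y_i)\mid i=1,\dots,m\}$ defines the measure $\rho_z$ with mass $1/m$ at each pair. The corresponding functional is the *regularized empirical error* $\mathscr E_{z,\gamma,K}$. Theorem 3.1 and Proposition 3.1 apply to it directly.

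To transfer the negative results, let $\mathscr P$ be the complete metric space of probability measures on $X\times\mathbb R$ with finite second moments, under the quadratic Wasserstein distance.

**Corollary 5.1.** *Let $q\ge2$, $\gamma>0$, and let $K$ satisfy* (S) *or* (B)*.*

(i) *Let the data be drawn independently from a measure $\rho$ constructed in Theorem 4.1. Then, almost surely, both conclusions of that theorem hold for $\mathscr E_{z,\gamma,K}$ for all sufficiently large $m$.*

(ii) *For every $\rho$ in a dense $G_\delta$ subset of $\mathscr P$, both conclusions hold for infinitely many $n$.*

**Proof.** The map $(x,y)\mapsto(y-g_b(x))K_x$ is continuous in both norms in (7) and grows at most linearly in $y$. So (7) defines an open subset of $\mathscr P$. Since $\rho_z\to\rho$ in $\mathscr P$ almost surely, (i) follows.

For (ii), fix $n_0$ and consider the union of these open sets over all $n\ge n_0$ and all choices of $z_j,c_j,b$. By the Baire Theorem, it suffices to prove that this union is dense.

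Consider samples of size $m\ge n_0$ with distinct inputs $z_j\in\operatorname{int}X\setminus\{0\}$, whose regularized solution $g_0=\sum c_jK_{z_j}$ has all $c_j\ne0$. Their measures are dense in $\mathscr P$, since the coefficients depend on the outputs through the invertible linear system $y_j=g_0(z_j)+\gamma mc_j$.

For such a sample, take $n=m+q$ and let $e=\sum_{i=1}^La_iK_{u_i}$ be given by Proposition 4.1. For small $b$, let $\rho_b$ have

$$\text{mass }b\text{ at }\big(u_i,\ g_b(u_i)+\gamma a_i\big),\qquad\text{mass }\frac{1-Lb}m\text{ at }\Big(z_j,\ g_b(z_j)+\frac{\gamma mc_j}{1-Lb}\Big).$$

By Proposition 4.1(ii), $\rho_b$ satisfies (7). As $b\to0$, it converges to the measure of the sample. □

Table 1 lists the consequences for common kernels. For the Matérn kernel of order $\nu>0$, the measure $\beta$ has a density proportional to $s^{-\nu-1}e^{-1/(4s)}$. By (A1) and (A2), this kernel is of class $C^2$, $C^{2,1}$, and $C^4$ exactly when $\nu>1$, $\nu\ge3/2$, and $\nu>2$, respectively.

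**Table 1.** Closedness, and existence of minimum points for all data, when $n\ge2$.

| Kernel | Closed set of networks | Minimum, confined centers | Minimum, free centers |
|---|---|---|---|
| Matérn, $\nu\le1$ (including Laplace) | yes | yes | yes |
| Matérn, $1<\nu<3/2$ | no | yes | yes |
| Matérn, $\nu=3/2$ | no | exactly when $d=1$ | yes |
| Matérn, $3/2<\nu\le2$ | no | no | yes |
| Matérn, $\nu>2$; Gaussian; inverse multiquadric | no | no | no |

## 6. Discussion.

For the kernels of Theorem 3.1, the near minimum points in the estimates of Kůrková and Sanguineti [13] can be replaced with exact ones. The stabilizer is needed for this. For $\gamma=0$, the Laplace kernel, and the uniform measure on $[-1,1]$, the discontinuous regression function $\operatorname{sign}(x)e^{-|x|}$ is an $L^2$ limit of networks with two units. So the infimum is not achieved.

The proof of Theorem 3.1(i) uses only that the error functional is bounded below and locally Lipschitz in the supremum norm on $X$. (Weak convergence in $\mathscr H_K$ implies uniform convergence on $X$.) It therefore also covers the absolute, hinge, and logistic losses.

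For smooth kernels, the kernel norm cannot replace weight decay. On an open set of data, the weights of every minimizing sequence diverge, whichever algorithm produces it.

One case of the characterization remains open: confined centers on an interval, with $k\in C^{2,1}\setminus C^3$. Proposition 3.1 settles it within the Matérn family and shows that the answer can differ from that for $d\ge2$. We also do not know whether exponents larger than $(n-1)/\kappa$ occur for $d\ge2$.

## Appendix A. Radial kernels and divided differences.

For the standard facts on RKHS' used here, see Aronszajn [1] and Wendland [17]. A radial kernel satisfies $k(x)=\int e^{\mathrm ix\cdot\xi}\hat k(\xi)\,d\xi$, where

$$\hat k(\xi)=\int(4\pi s)^{-d/2}e^{-|\xi|^2/(4s)}\,d\beta(s)$$

is positive and decreasing in $|\xi|$. The map $K_u\mapsto e^{\mathrm iu\cdot\xi}$ extends to an isometry $U$ of $\mathscr H_K$ into $L^2(\hat k\,d\xi)$. The function $k$ is analytic off the origin, and all its derivatives vanish at infinity. By the moment criterion for characteristic functions,

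$$k\in C^{2j}\iff\int|\xi|^{2j}\hat k\,d\xi<\infty\iff\int s^jd\beta<\infty.\tag{A1}$$

In this case, $u\mapsto K_u$ is a $C^j$ map into $\mathscr H_K$. This gives the reproducing property for point functionals of order $j$.

If $\beta([s_1,s_2])>0$ with $0<s_1\le s_2<\infty$, then $\hat k(\xi)\ge c\,e^{-|\xi|^2/(4s_1)}$. Since $\|F\|_K^2$ is a multiple of $\int|\hat F|^2/\hat k$, all polynomial multiples of $e^{-s_1|x|^2}$ belong to $\mathscr H_K$.

Let $k\in C^2$. The function $\omega$ is nondecreasing, and $\omega(h)/h^2$ increases to $\int s^2d\beta$ as $h\downarrow0$. Differentiation under the integral gives, for $x\ne0$,

$$\operatorname{tr}\big(D^2k(x)-D^2k(0)\big)\ge c\,\omega(|x|),\qquad|D^3k(x)|\le C\,\omega(|x|)/|x|.$$

Consequently,

$$k\in C^{2,1}\iff\omega(h)=O(h),\qquad\omega(h)=o(h)\implies k\in C^3,\qquad k\in C^4\iff\omega(h)=O(h^2).\tag{A2}$$

The Hermite–Genocchi formula states that, for $G\in C^{q-1}$,

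$$[t_1,\dots,t_q]G=\frac{\mathbb E\,G^{(q-1)}(\tau)}{(q-1)!},\tag{A3}$$

where $\tau=\sum\alpha_it_i$ and $\alpha$ is uniformly distributed on the probability simplex. The variable $\tau$ has mean $\bar t=\frac1q\sum t_i$ and variance $\sum(t_i-\bar t)^2/(q(q+1))$.

## Appendix B. Proof of Lemma 4.1.

It suffices to show that every sequence of pairs $(b,f)$ with $\delta\to0$ has a subsequence along which the assertions hold. We may assume that each of the $n$ centers converges or tends to infinity. Write $f=KT$ and $g_b=KT_b$. All test polynomials $P$ below have bounded degrees and coefficients, so

$$(T-T_b)(P\psi)=O(b\delta).\tag{B1}$$

If a center $u$ does not converge to a point $z$, then $\ell_{u,z}(x)=1-(x-z)\cdot(u-z)/|u-z|^2$ eventually has bounded coefficients. It vanishes at $u$ and equals $1$ at $z$.

*Location of the centers.* Suppose that no center converges to $z_j$, and take

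$$P=|x|^{2q}\prod_{l\ne j}|x-z_l|^2\prod_u\ell_{u,z_j}.$$

Then $T(P\psi)=0$, whereas $T_b(P\psi)$ is a nonzero constant. This contradicts (B1). So we can select centers $x_j\to z_j$. Put $Q=\prod_j|x-z_j|^2|x-x_j|^2$, and denote the remaining $q$ centers by $u_i=(t_i,u_i')$.

Suppose that only $u_1,\dots,u_{q'}$ converge to $0$, where $q'<q$, and take

$$P=Q\,t^{q-1-q'}\prod_{i\le q'}(t-t_i)\prod_{i>q'}\ell_{u_i,0}.$$

Then $T(P\psi)=0$, whereas $T_b(P\psi)/b\to\prod_j|z_j|^4\ne0$. This again contradicts (B1). Hence all $u_i\to0$. Let $bS$ be the part of $T$ carried by the $u_i$.

*Separation of the two groups.* The polynomial

$$\tilde Q=1-\Big(1-\frac Q{Q(0)}\Big)^q\prod_{i=1}^q\Big(1-\frac Q{Q(u_i)}\Big)$$

vanishes at the $x_j$ and $z_j$, equals $1$ at the $u_i$, and is $1+O(|x|^q)$ at $0$. Applying (B1) to $\tilde QP$, we obtain

$$(S-S^*)(P\psi)=O(\delta).\tag{B2}$$

It follows that $\sum_j\big(w_j(P\psi)(x_j)-c_j(P\psi)(z_j)\big)=O(b\delta)$. Let $Q_j=\prod_{l\ne j}|x-z_l|^2|x-x_l|^2$. Taking for $P$ the coordinates of $(x-x_j)Q_j$ gives $x_j-z_j=O(b\delta)$. Taking $P=Q_j$ then gives $w_j-c_j=O(b\delta)$.

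*Form of $S$.* Let $J$ be the $q\times q$ matrix with ones on the antidiagonal and zeros elsewhere. By (B2), the matrix $H=(S(t^{a+a'}\psi))_{0\le a,a'<q}$ tends to $J$. So it has rank $q$, which forces the $t_i$ to be distinct.

Let $p$ be the polynomial of degree less than $q$ with $p(t_i)=u_i'$. The matrix $H$ maps its coefficients to the values $S(t^ax'\psi)$, which are $O(\delta)$ by (B2). Thus $\|p\|=O(\delta)$.

The weights of $S$ determine, by interpolation, a polynomial $A$ of degree less than $q$ for which (5) holds. The matrix $([t_1,\dots,t_q]t^{a+a'})_{a,a'}$ tends to $J$. It maps the coefficients of $A$ to $(S(t^a\psi))_a$, which tends to $(0,\dots,0,1)$. Hence $A\to1$. □

## Appendix C. The borderline case of Lemma 4.2.

We add networks concentrated at many different scales. Each contributes the same second derivative at $0$, while their total contribution to the left side of (6) stays controlled.

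*Choice of scales.* By (A2), $\omega(h)\le Ch$ for all $h>0$, and $\omega(\ell)\ge c\ell$ along some sequence $\ell\to0$. Let $\beta_\ell$ be the image of $\ell^{-3}\beta$ under $s\mapsto\ell^2s$, and put

$$k_\ell(x)=\int\big(e^{-s|x|^2}-1+s|x|^2\big)\,d\beta_\ell(s).$$

Then $k(x)-\ell^3k_\ell(x/\ell)$ is a quadratic polynomial. Also,

$$\int s\min(1,sh^2)\,d\beta_\ell=\omega(\ell h)/\ell\le Ch.$$

So the measures $s\min(1,s)\,d\beta_\ell$ have masses between $c$ and $C$, and give mass $O(\sigma^{-1/2})$ to the complement of $[1/\sigma,\sigma]$. Along a subsequence, they converge weakly to a nonzero measure $s\min(1,s)\,d\beta_0$ on $(0,\infty)$. The corresponding function $k_0$ is $C^2$ on $\mathbb R^d$ and analytic off $0$. The functions $k_\ell$ converge to it pointwise, together with their first two derivatives.

The coordinate functions, the constant $1$, and the distinct first and second partial derivatives of $k_0$ are linearly independent on every nonempty open set. Indeed, if $P(\nabla)k_0$ is affine there, then it is affine everywhere, because $\mathbb R^d\setminus\{0\}$ is connected for $d\ge2$. The Fourier transform of $k_0$ is positive off the origin, so $P=0$.

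Hence there are fixed points $v_i\in\operatorname{int}X$ and, for small $\ell$, bounded coefficients $a_i=a_i(\ell)$ such that

$$\sum a_i=0,\quad\sum a_iv_i=0,\quad\sum a_i\nabla k_\ell(-v_i)=0,\quad\sum a_iD^2k_\ell(-v_i)=D^2(-t^2).$$

*Networks at one scale.* The network $r_\ell=\ell^{-1}\sum a_iK_{\ell v_i}$ has centers in $X$. At $0$, it has the same gradient and Hessian as $-t^2$. The two moment conditions and $k\in C^{2,1}$ give

$$\|r_\ell\|_K^2\le C\ell,\qquad|r_\ell|+|\nabla r_\ell|\le C\ell,\qquad\operatorname{Lip}(D^2r_\ell)\le C/\ell,\tag{C1}$$

and $|D^2r_\ell|\le C\ell$ near each $z_j$. By the claim in the proof of Lemma 4.2, we can add fixed networks with coefficients $O(\ell)$ so that also $r_\ell(0)=r_\ell(z_j)=0$ and $\nabla r_\ell(z_j)=0$. This preserves all the preceding properties.

Choose scales with $\ell_{i+1}\le\ell_i/2$ and put $r=\sum_{i=1}^Lr_{\ell_i}$. Its Taylor polynomial of degree two at $0$ is $-Lt^2$. It remains to prove $\langle r,f-g_b\rangle_K\le Cb\delta^2$ with $C$ independent of $L$. The norm $\|r\|_K$ and the Hessian of $r$ near the $z_j$ are bounded independently of $L$. So, as in §4, it suffices to show that $S(r)\le C\delta^2$ for small $\delta$.

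*Upper bound on $S(r)$.* Let $\zeta=\max_i|\Gamma(t_i)|$ and $B=A/(\psi\circ\Gamma)$. Then $S(r_\ell)$ is the average of $(B\cdot r_\ell\circ\Gamma)'$ between $t_1$ and $t_2$. By (C1), this derivative is $O(\ell)$, and it also equals $-(Bt^2)'+O(\zeta^2/\ell)$. As $t\ge0$ is small and $B$ is near $1$ with bounded derivative, $(Bt^2)'\ge0$. Thus $S(r_\ell)\le C\min(\ell,\zeta^2/\ell)$. Summing two geometric series, we get

$$S(r)\le C\max_i\min(\ell_i,\zeta^2/\ell_i)\le C\,\omega(\zeta).\tag{C2}$$

The last step uses $\omega(\zeta)\ge\omega(\ell)\min(1,\zeta^2/\ell^2)$ and $\omega(\ell_i)\ge c\ell_i$.

*Comparison with $\delta$.* By Lemma 4.1(i) and $k\in C^2$, we have $\|KS-g^*\|_K\le C\delta$. Write the two centers of $S$ as $\bar x\pm u$. Then

$$UKS=e^{\mathrm i\bar x\cdot\xi}\big(a\cos(u\cdot\xi)+\mathrm ia'\sin(u\cdot\xi)\big),\qquad Ug^*=\mathrm i\xi_1,$$

where $a'$ is real and $a=S(1)$. Let $P$ be an affine function of $|x|^2$, with bounded coefficients, that agrees with $1/\psi$ at both centers. Since $S^*(P\psi)=0$, we have $a=S(P\psi)=O(\delta)$.

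The real part of $e^{-\mathrm i\bar x\cdot\xi}U(KS-g^*)$ is $a\cos(u\cdot\xi)-\xi_1\sin(\bar x\cdot\xi)$. Evaluating the Gaussian integrals, we obtain

$$C\delta^2\ge\int\xi_1^2\sin^2(\bar x\cdot\xi)\,\hat k\,d\xi\ge\int s\big(1-e^{-4s|\bar x|^2}\big)\,d\beta\ge c\,\omega(|\bar x|).$$

Finally, $t_1,t_2\ge0$ and $u$ is nearly parallel to the $t$-axis, so $|u|\le2|\bar x|$ and $\zeta\le3|\bar x|$. Hence $\omega(\zeta)\le9\,\omega(|\bar x|)\le C\delta^2$. Together with (C2), this completes the proof. □
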